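\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\tGa}{\tilde{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\begin{document}

\title[Minimal subfamilies]{Minimal subfamilies and prescribed lengths for modulus on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


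\begin{abstract}
A subfamily of a family of objects on a graph is minimal if it has the same $p$-modulus and none of its members can be spared. Albin and Poggi-Corradini showed that its members are linearly independent and carry a unique set of positive Lagrange multipliers. We give a short, self-contained proof of their theorem. It rests on one observation: if the lengths required of the members are lowered slightly, the cheapest density still meets every requirement exactly. No duality theorem is used. Instead, strong duality and the probabilistic interpretation of modulus are obtained as consequences.
\end{abstract}

\maketitle

\section{Introduction}

How well connected a network is depends on the number of routes it offers, on their lengths, and on how much they overlap. The $p$-modulus combines these features into one number. For the walks joining two vertices, it recovers the minimum cut, the effective conductance and the reciprocal of the distance when $p=1$, $2$ and $\infty$ respectively, see \cite{duffin,abppw}.

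The families met in practice are very large, but a few of their members already account for the whole modulus. Albin and Poggi-Corradini made this precise in their theorem on minimal subfamilies \cite[Theorem 3.5]{apc}. The purpose of this paper is to prove that theorem directly from the definitions.

\subsection{Modulus on graphs}

Let $G=(V,E,\si)$ be a finite graph, directed or not, with weights $0<\si(e)<\infty$. A finite {\it family of objects} $\Ga$ on $G$ is described by its {\it usage matrix} $\cN\in\R_{\ge0}^{\Ga\times E}$, which is assumed to have no zero row. The rows belonging to a subfamily $\tGa$ form the matrix $\cN(\tGa)$. A {\it density} $\rho\in\R^E$ gives the object $\ga$ the {\it length} $(\cN\rho)(\ga)$. Inequalities between vectors are read coordinatewise.

\begin{definition}
For $1<p<\infty$, the {\it energy} of $\rho$ and the {\it $p$-modulus} of $\Ga$ are
\[
\cE(\rho)\defeq\sum_{e\in E}\si(e)|\rho(e)|^p,
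\qquad
\Mod_{p,\si}(\Ga)\defeq\inf\{\cE(\rho):\cN\rho\ge\one\}.
\]
\end{definition}

It is customary to require $\rho\ge0$ as well. This makes no difference, because passing from $\rho$ to $|\rho|$ preserves the energy and shortens no object. The empty family has modulus $0$, and every other family has positive modulus. To avoid trivialities, we take $\Ga$ to be nonempty.

\subsection{Connection to earlier work}

The proof in \cite{apc} has two stages. First, multipliers are obtained from Slater's condition and the Karush--Kuhn--Tucker (KKT) theorem, and their support is shown to satisfy Beurling's criterion. Second, uniqueness and independence are proved by eliminating an object. For uniqueness, the multipliers are moved along a line until one of them vanishes, as in the usual proof of Carath\'eodory's theorem. For independence, see Remark \ref{rem:compare}. Albin, Lind and Poggi-Corradini \cite[Proposition 8]{alp} later proved the positivity and uniqueness statements for $p=2$ in terms of probability mass functions, again starting from duality and moving along a line.

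Both stages are replaced here by Lemma \ref{lem:cube}, whose proof is one paragraph long. It shows that the range of the usage matrix of a minimal subfamily contains a cube. Independence is then immediate, the multipliers are found by solving a linear system, and the same lemma shows that they are positive. We need no separation theorem, no form of Farkas' lemma or the KKT theorem, no elimination step, and no explicit formula for the dual objective.

The ingredients have precedents in optimization. That a constraint must be active if its removal lowers the optimal value is standard, see \cite[Proposition 2]{csbc}, and we use the standard convexity argument for it. Our point is that for a minimal family this argument applies to a whole cube of right-hand sides at once. Perturbing the right-hand side is a device of Charnes \cite{charnes}, which Forsgren and Wright \cite{fw} use to avoid Farkas' lemma in linear programming. The passage from independent active constraints to multipliers is classical, compare \cite[Proposition 5.1]{fw}. Closest in spirit is the proof of Farkas' lemma from minimally infeasible systems, due to Conforti, Di Summa and Zambelli \cite{cdz} and presented in \cite[Section 6.6]{mg}, where minimality is also used to turn inequalities into equations. Finally, bounds on the number of indispensable constraints of a convex program are also known to follow from Helly's theorem, see \cite{cc}.

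\subsection{Main results}

The theorems below are known, and the contribution lies in the proofs. Specifically,
\begin{itemize}
\item we set up the problem with prescribed lengths and recall the dual problem (Section \ref{sec:programs});
\item we prove all five parts of the theorem on minimal subfamilies, for every $1<p<\infty$ and arbitrary weights (Section \ref{sec:minimal}, Theorem \ref{thm:minimal});
\item we deduce the probabilistic interpretation of modulus (Section \ref{sec:prob}).
\end{itemize}

\section{Convex programs for $p$-modulus}\label{sec:programs}

\subsection{Prescribed lengths}

Given a subfamily $\tGa\subset\Ga$ and a vector $b\in\R^{\tGa}$, consider the following problem in $\rho\in\R^E$:
\begin{equation}\tag{$P_b$}
\begin{split}
\text{\bf minimize}\qquad&\cE(\rho)\\
\text{\bf subject to}\qquad&\cN(\tGa)\rho\ge b.
\end{split}
\end{equation}
The feasible set is closed and contains all large constant densities, and $\cE$ has compact sublevel sets. Hence a solution exists, and by strict convexity it is unique. The value of $(P_{\one})$ is $\Mod_{p,\si}(\tGa)$. When $\tGa=\Ga$, the solution of $(P_{\one})$ is called the {\it extremal density} for $\Ga$ and is denoted by $\rho^*$. It is nonnegative, since $|\rho^*|$ is also a solution.

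\subsection{The dual problem}

For $\rho\in\R^E$ and $\la\in\R_{\ge0}^{\Ga}$, put
\[
L(\rho,\la)\defeq\cE(\rho)+\la^T(\one-\cN\rho),
\qquad
g(\la)\defeq\inf_{\rho\in\R^E}L(\rho,\la).
\]
The {\it dual problem} is to maximize $g$ over $\R_{\ge0}^{\Ga}$, and its maximizers are called {\it optimal}. This is problem (2.9) of \cite{apc}, where the infimum is written out. We do not assume that a maximizer exists, or that the dual value equals the modulus.

\section{Minimal subfamilies}\label{sec:minimal}

We begin with three notions from \cite{apc}. The second goes back to Beurling's criterion for extremal metrics, see \cite{ahlfors}.

\begin{definition}
A subfamily $\tGa\subset\Ga$ is called
\begin{itemize}
\item[(a)] {\it minimal}, if $\Mod_{p,\si}(\tGa)=\Mod_{p,\si}(\Ga)$ and $\Mod_{p,\si}(\tGa\setminus\{\ga\})<\Mod_{p,\si}(\Ga)$ for each $\ga\in\tGa$;
\item[(b)] {\it Beurling}, if $\cN(\tGa)\rho^*=\one$ and every $h\in\R^E$ with $\cN(\tGa)h\ge0$ satisfies
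\[
\sum_{e\in E}\si(e)\rho^*(e)^{p-1}h(e)\ge0;
\]
\item[(c)] {\it Lagrangian}, if it equals $\Ga_{\la}\defeq\{\ga\in\Ga:\la(\ga)>0\}$ for some optimal $\la$.
\end{itemize}
\end{definition}

The next lemma is the only place where we use that no object can be removed.

\begin{lemma}\label{lem:cube}
Let $\tGa$ be a minimal subfamily. There is $\theta\in(0,1)$ such that, whenever $\theta\one\le b\le\one$, the solution $\rho$ of $(P_b)$ satisfies $\cN(\tGa)\rho=b$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Let $M=\Mod_{p,\si}(\tGa)$, and for $\ga\in\tGa$ let $\rho_\ga$ be the extremal density for $\tGa\setminus\{\ga\}$. By minimality, we can choose $\theta\in(0,1)$ so that $\cE(\rho_\ga)<\theta^pM$ for all $\ga\in\tGa$. Let $\rho$ solve $(P_b)$, where $\theta\one\le b\le\one$, and fix $\ga\in\tGa$. Since $\cN(\tGa)(\rho/\theta)\ge\one$, we have
\[
\cE(\rho)\ge\theta^pM>\cE(\rho_\ga).
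\]
Since $b\le\one$, the density $\rho_\ga$ meets all the constraints of $(P_b)$ other than the one at $\ga$. If $\rho$ met that constraint strictly, then $(1-t)\rho+t\rho_\ga$ would be feasible for small $t>0$, and by convexity it would have less energy than $\rho$. Hence $\rho$ meets it with equality.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.5]{apc}}]\label{thm:minimal}
Let $\Ga$ be a finite family of objects on $G=(V,E,\si)$, and let $1<p<\infty$.
\begin{itemize}
\item[(i)] $\Ga$ has a minimal subfamily.
\item[(ii)] For each minimal subfamily $\tGa$ there is exactly one optimal $\la^*$ with $\Ga_{\la^*}=\tGa$. Moreover, $\tGa$ is a Beurling subfamily.
\item[(iii)] Each minimal subfamily satisfies $\rank\cN(\tGa)=|\tGa|$.
\item[(iv)] Each minimal subfamily has at most $|E|$ members.
\item[(v)] If $\Ga$ itself is minimal, then the dual problem has exactly one maximizer.
\end{itemize}
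\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
Let $M=\Mod_{p,\si}(\Ga)$. For (i), take a subfamily of modulus $M$ with as few members as possible.

Now let $\tGa$ be any minimal subfamily, and write $A=\cN(\tGa)$. By Lemma \ref{lem:cube}, the range of $A:\R^E\to\R^{\tGa}$ contains the cube $[\theta,1]^{\tGa}$. So $A$ is onto, which proves (iii) and (iv).

To prove (ii), note that $\rho^*$ is feasible for $(P_{\one})$ and has energy $M=\Mod_{p,\si}(\tGa)$. So it solves $(P_{\one})$, and the lemma gives $A\rho^*=\one$. Put
\[
w\defeq\nabla\cE(\rho^*),\qquad\text{that is,}\qquad w(e)=p\,\si(e)\rho^*(e)^{p-1}.
\]
If $Ah\ge0$, then $\rho^*+th$ is feasible for all $t\ge0$, and therefore $w^Th\ge0$. Thus $\tGa$ is a Beurling subfamily. Applying this to $\pm h$ shows that $w$ is orthogonal to $\ker A$. Hence
\begin{equation}\label{eq:multiplier}
w=A^T\la^*
\end{equation}
for some $\la^*\in\R^{\tGa}$, which is unique by (iii).

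To see that $\la^*(\ga)>0$ for each $\ga\in\tGa$, let $b$ equal $\theta$ at $\ga$ and $1$ elsewhere, and let $\rho$ solve $(P_b)$. By the lemma, $A\rho=b$. The density $\rho^*$ is feasible for $(P_b)$, but it is not the solution because $A\rho^*\ne b$. So, by convexity,
\[
0>\cE(\rho)-\cE(\rho^*)\ge w^T(\rho-\rho^*)=(\la^*)^T(b-\one)=-(1-\theta)\la^*(\ga).
\]

Finally, extend $\la^*$ by zero to $\Ga$. Every $\la\in\R_{\ge0}^{\Ga}$ satisfies
\[
g(\la)\le L(\rho^*,\la)\le M,
\]
because $\cN\rho^*\ge\one$. Suppose that $\la$ vanishes off $\tGa$. Then the second inequality is an equality. The first is an equality exactly when the gradient $w-\cN^T\la$ of the convex function $L(\cdot,\la)$ at $\rho^*$ is zero, that is, exactly when $\la=\la^*$. Hence $\la^*$ is optimal, and no other optimal vector vanishes off $\tGa$. This completes (ii), and the case $\tGa=\Ga$ gives (v).
\end{proof}

The last paragraph also shows that $\max g=\Mod_{p,\si}(\Ga)$, so strong duality has been proved along the way.

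\begin{remark}\label{rem:compare}
In \cite{apc}, part (iii) is argued by writing one row as an affine combination of the others and discarding it. This needs a further step, because not every such row can be discarded. For instance, take two edges, $p=2$, $\si\equiv1$, and the rows $(4,0)$, $(3,1)$, $(0,4)$. The modulus is $1/8$, all three objects have length $1$ under $\rho^*=(1/4,1/4)$, and $(0,4)=4\,(3,1)-3\,(4,0)$. Yet without the last row the density $(3/10,1/10)$ is feasible, and its energy is $1/10$. One can complete that argument by moving the multipliers along a line to find the right row. In the proof above, no row has to be chosen.
\end{remark}

\section{The probabilistic interpretation}\label{sec:prob}

Let $\cP(\Ga)$ be the set of probability mass functions on $\Ga$. If an object is drawn according to $\mu\in\cP(\Ga)$, its expected usage of the edge $e$ is $(\cN^T\mu)(e)$. The following result, from \cite[Section 5]{apc} and \cite{acfp}, now requires only H\"older's inequality. For paths and $p=2$, its last assertion is \cite[Proposition 8]{alp}. For a counterpart on metric measure spaces, see \cite{ads}.

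\begin{theorem}\label{thm:prob}
Let $\Ga$ be a finite family of objects, let $1<p<\infty$, and put $q=p/(p-1)$ and $M=\Mod_{p,\si}(\Ga)$. Then
\begin{equation}\label{eq:prob}
M^{-q/p}=\min_{\mu\in\cP(\Ga)}\sum_{e\in E}\si(e)^{-q/p}\,(\cN^T\mu)(e)^q,
\end{equation}
and $\mu\in\cP(\Ga)$ is a minimizer if and only if
\begin{equation}\label{eq:usage}
(\cN^T\mu)(e)=\frac{\si(e)\rho^*(e)^{p-1}}{M}\qquad\forall e\in E.
\end{equation}
For each minimal subfamily $\tGa$, exactly one minimizer vanishes off $\tGa$, and this minimizer is positive on $\tGa$.
\end{theorem}

\begin{proof}
Let $\mu\in\cP(\Ga)$ and $\eta=\cN^T\mu$. By H\"older's inequality,
\[
1\le\mu^T\cN\rho^*=\eta^T\rho^*\le M^{1/p}\Bigl(\sum_{e\in E}\si(e)^{-q/p}\eta(e)^q\Bigr)^{1/q}.
\]
Equality holds throughout if and only if $\eta$ is a multiple of $\si(\rho^*)^{p-1}$ and $\eta^T\rho^*=1$, which is \eqref{eq:usage}. Given a minimal subfamily $\tGa$, equation \eqref{eq:multiplier} shows that $\mu^*\defeq\la^*/(pM)$ is the only vector that vanishes off $\tGa$ and satisfies \eqref{eq:usage}. It is positive on $\tGa$, and it belongs to $\cP(\Ga)$ because
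\[
\sum_{\ga\in\tGa}\la^*(\ga)=(\la^*)^T\cN\rho^*=w^T\rho^*=pM.
\]
Since a minimal subfamily exists, equality is attained, and \eqref{eq:prob} follows.
\end{proof}

\begin{remark}
For $p=2$ and $\si\equiv1$, equations \eqref{eq:prob} and \eqref{eq:usage} become
\[
\Mod_2(\Ga)^{-1}=\min_{\mu\in\cP(\Ga)}\mu^T\cN\cN^T\mu,
\qquad
\cN^T\mu=\frac{\rho^*}{\Mod_2(\Ga)},
\]
which is \cite[Theorem 5.1]{apc}. The quantity being minimized is the expected overlap of two objects drawn independently from $\mu$.
\end{remark}

\end{document}
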